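# Recommendations and Single Ratings: The Dimension Needed to Reach an Item by Liking It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest way to ask a recommender for an item is to rate it highly. Under matrix factorization this can backfire, because other items may gain more from the rating than the item itself. The aligned-reachability audit of Dean, Rich and Recht rules this out for users with no history, and one extra latent dimension is enough to pass it. We ask what it takes to rule it out for every history. The item factors must then satisfy a one-sided form of total unimodularity, and the largest possible catalog in dimension $d$ has exactly $d(d+1)$ items. For top-$N$ recommendation the answer is $\Theta(d^2+Nd)$. For histories involving at most $h\ge2$ of the $m$ items, the required dimension is of order $\min\{\sqrt m,\ h\log m\}$, up to a factor of $\log h$. Finally, we derive the resulting loss of accuracy and locate the history length at which random catalogs fail.

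## 1 Introduction

Reachability asks whether some change to a user's ratings will cause a given item to be recommended [1]. The required change may be far from obvious. It is the solution of an optimization problem over item factors that the user cannot see. A listener who wants more of an artist will try something simpler, and give that artist a high rating.

This strategy is implicit in the audit of Dean, Rich and Recht [1], which checks that each item is recommended at its own factor. That factor is exactly the direction in which a new user moves after rating the item. Passing the audit is cheap: appending one coordinate that equalizes the item norms is enough, and changes no prediction [2].

For an established user, however, the same rating moves the user factor in a direction that depends on everything else they have rated. *Which models let every user reach an item by liking it, and how many latent dimensions do they need?*

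**Contributions.** We call such models *responsive*. In Section 3 we characterize them through the linear dependencies among item factors. In Section 4 we prove our two main bounds on the latent dimension, one for top-$N$ recommendation and one for short histories, and deduce a tradeoff with accuracy. In Section 5 we show that the failure also occurs with fixed regularization and no repeated ratings. All proofs are in Appendix A.

### 1.1 Related Work

Curmei, Dean and Recht [2] show that one extra dimension makes all items reachable for users who control $d+1$ ratings of items with independent factors. They conclude that reachability need not cost accuracy. Other work asks which sets of items can be retrieved together [3], and how dimension limits retrieval [4, 5]. In these results the user or query vector can be placed freely. We instead fix the user's action and let the history vary.

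Our analysis connects this question to integer programming. Weighted least-squares solutions are averages of basic solutions, an identity going back to Jacobi [6]. Vectors whose minimal dependencies have coefficients $\pm1$ form a totally unimodular system [7, 8], and Heller [9] showed that such a system has at most $d(d+1)$ distinct nonzero vectors. Our top-1 results for unrestricted histories are one-sided versions of these classical facts.

The two main bounds need further arguments. Existing extensions of Heller's theorem allow larger determinants [10] or larger ratios between coefficients [11]. Top-$N$ recommendation instead allows a few arbitrarily large exceptions on every hyperplane. The excluded-line theorem of [11], combined with the planar case, would give $O(Nd^4)$ item directions, whereas we obtain the sharp order $d^2+Nd$. For short histories we use a packing argument of the kind familiar from compressed sensing [12]. Exact dependencies among few items are allowed in our setting, and we control them with Seymour's decomposition theorem [13].

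## 2 Problem Setting

A *catalog* consists of distinct nonzero item factors $q_1,\dots,q_m\in\mathbb R^d$, which form the rows of $Q$. Restricting to their span, we may assume that they span $\mathbb R^d$. A user with factor $p$ has predicted ratings $q_j^\top p$.

We treat items as repeatable, like artists or channels. They may be rated several times and, unlike in [1], remain eligible for recommendation. A *history* is a vector $w\in\mathbb Z_{\ge0}^m$ of rating counts. Its *length* is the size of its support $\Omega$.

The user factor is fit by ridge regression with parameter $\lambda>0$. If one rating of item $i$ has a mutable value $a$, then
$$p=v_0+a\,Wq_i,\qquad W=\Big(\lambda I+\sum_l w_l\,q_lq_l^\top\Big)^{-1},$$
where $v_0$ collects the other ratings. Item $j$ therefore *gains* $q_j^\top Wq_i$ per unit of $a$.

**Definition 2.1.** A catalog is *top-$N$ responsive* if, for every history and every $i\in\Omega$,
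$$q_i^\top Wq_i>q_j^\top Wq_i\quad\text{for all but at most $N-1$ items } j\ne i.\tag{1}$$
It is *responsive* if this holds with $N=1$. It is *$h$-responsive* if this holds with $N=1$ for all histories of length at most $h$.

When (1) holds, a large enough rating places $i$ in the top $N$, whatever the other ratings are. When it fails and the other ratings are zero, no positive rating secures that place. For $N=1$, the condition says that raising a rating helps the rated item against every competitor.

If $\Omega=\{i\}$, then $Wq_i$ is a positive multiple of $q_i$. So a catalog is 1-responsive exactly when every item is *aligned-reachable* in the sense of [1], meaning that $\|q_i\|^2>q_j^\top q_i$ for all $j\neq i$.

### 2.1 Variants of the Model

Bias terms do not affect gains. Any positive definite quadratic regularizer becomes $\lambda I$ after a change of coordinates, so our dimension bounds cover these as well.

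Repetition can be traded for regularization. Rating each item of a set $s$ times gives the same $W$, up to scale, as rating each once with parameter $\lambda/s$. The impossibility results of Sections 3 and 4 use only histories of this form. They therefore also hold if repeated ratings are forbidden and (1) is required for every $\lambda$.

## 3 Responsiveness and Unimodularity

We first reduce the infinitely many histories to a finite test. Let $S$ be a set of items with linearly independent factors. For $i\in S$, let $v_{S,i}$ be the vector in their span with $q_i^\top v_{S,i}=1$ and $q_l^\top v_{S,i}=0$ for the other $l\in S$. Then $q_j^\top v_{S,i}$ is the coefficient of $q_i$ when $q_j$ is projected orthogonally onto that span.

**Result 1.** *A catalog is $h$-responsive if and only if every item is aligned-reachable and $q_j^\top v_{S,i}\le1$ for all independent $S$ with $|S|\le h$, all $i\in S$, and all $j$.*

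In particular, the property does not depend on $\lambda$ or on the overall scale of the factors. Moreover, a $d$-responsive catalog is responsive.

A *circuit* is a minimal linearly dependent set of factors. Its dependency $\sum c_lq_l=0$ is unique up to scale. We call the circuit *mixed* if the coefficients take both signs.

**Result 2.** *There is an invertible $A$ for which $QA$ is responsive if and only if, in every mixed circuit, all coefficients have the same magnitude. In that case the whitened catalog $Q(Q^\top Q)^{-1/2}$ is responsive.*

**Example 3.1 (Graph catalog).** Let $e_1,\dots,e_d$ be the standard basis and $e_0=0$. Take the $d(d+1)$ factors $e_a-e_b$ with $a\ne b$. Their circuits are cycles, with coefficients $\pm1$, so the whitened catalog is responsive. This is the maximum principle for resistor networks: a current driven between the ends of an edge produces its largest voltage drop across that edge.

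## 4 Bounds on the Latent Dimension

### 4.1 Top-N Recommendation

For $N>1$ the circuits no longer need equal coefficients, so one might hope for much larger catalogs. In fact, each extra recommendation slot adds only $O(d)$ to the bound.

**Result 3.** *A top-$N$ responsive catalog satisfies*
$$m\le d(d+1)+10(N-1)d.$$
*There are such catalogs with $d(d+1)$ items and with $2Nd$ items.*

For example, responsiveness on the 10,681 movies studied in [1] requires $d\ge103$.

Catalogs near this limit are highly structured. In almost every catalog, $d-1$ items span a hyperplane and the others have distinct nonzero heights above or below it. For a user who has rated those $d-1$ items many times, the gains from rating any other item are nearly proportional to the heights. If $m\ge d+2N$, one side of the hyperplane contains $N+1$ items, and the nearest of them violates (1).

Strategic behavior does not help this user, even under the convention of [1] that rated items are excluded. If their past ratings are zero, then a nonzero rating of any one unseen item can reach only the $N+1$ highest or the $N+1$ lowest items.

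### 4.2 Short Histories

Most users rate a small part of the catalog. Let $d^\star(m,h)$ be the least dimension of an $h$-responsive catalog with $m$ items. Points on a circle show that $d^\star(m,1)\le2$.

**Result 4.** *There are absolute constants $c,C>0$ such that, for $2\le h\le m$,*
$$c\,\min\Big\{\sqrt m,\ \frac{h\log m}{\log h}\Big\}\ \le\ d^\star(m,h)\ \le\ C\,\min\{\sqrt m,\ h\log m\}.$$

One previously rated item thus raises the required dimension from $2$ to order $\log m$. The requirement then grows almost linearly with the history length, until it saturates at $\sqrt m$. The two bounds match for bounded $h$ and for $h\ge\sqrt m$. The lower bound assumes nothing about the norms, separation, or general position of the factors.

### 4.3 The Cost in Accuracy

A model with too many items must give some of them the same factor. To measure the loss, suppose that true ratings are $\theta^\top x$, with independent user tastes $\theta\sim\mathcal N(0,I_k)$ and item features $x$ uniform on $[0,1]^k$. An unconstrained model is exact in dimension $k$.

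**Result 5.** *Fix $k$ and let $d\geq2$. Among models that assign each $x$ a factor from a responsive catalog of dimension at most $d$, and each $\theta$ an arbitrary user factor, the best root mean squared error is $\Theta(d^{-2/k})$.*

Error $\varepsilon$ therefore requires dimension of order $\varepsilon^{-k/2}$.

## 5 Demonstration at Fixed Regularization

We now fix $\lambda$ and allow each item to be rated only once. Take three unit factors in the plane, at angles $0^\circ$, $30^\circ$ and $60^\circ$, with $\lambda=0.04$ as in [1]. All three pass the audit. A user who gives item 1 three stars has the following predicted ratings.

| Rating given to item 2 | Item 1 | Item 2 | Item 3 |
|---|---|---|---|
| 4 stars | 3.04 | **3.81** | 3.56 |
| 5 stars | 3.15 | 4.69 | **4.97** |

Awarding the fifth star removes item 2 from the top position.

The same effect appears in high dimension. Let the factors be independent and uniform on the unit sphere, so that they pass the audit almost surely.

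**Result 6.** *For each $\varepsilon>0$ there is a $K$ with the following property. Fix $\lambda>0$, let $d$ be sufficiently large, and let $d^3\le m\le e^d$. With probability at least $1-\varepsilon$:*

1. *the catalog is $h$-responsive for all $h\le cd/\log m$, where $c>0$ is an absolute constant;*
2. *for some history of at most $K(1+\lambda)d/\log m$ items, each rated once, item 2 gains at least $3/2$ times as much as item 1 from the rating of item 1.*

## 6 Discussion

Making an item reachable by some action costs one latent dimension. Making it reachable by the obvious action, for every user, costs about $\sqrt m$ dimensions and forces a rigid combinatorial structure on the factors. A system that wants to offer this guarantee may do better to provide it outside the factorization, for example through an explicit control that promotes an item.

Two questions remain open here. We have not closed the factor of $\log h$ in Result 4. In addition, our bounds for arbitrary catalogs need either repeated ratings or small regularization. Some such assumption is necessary: for fixed $\lambda$ and no repeats, distinct factors of equal norm satisfy (1) once they are scaled down far enough. Result 6 treats random catalogs in this regime, but we do not have a bound for all well-separated ones.

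## Appendix A. Full Results

Every form of responsiveness passes to subcatalogs, viewed in their own span. We use this throughout.

### A.1 Characterization

We begin with a ridge version of the averaging identity of [6].

**Lemma A.1.** *Let $\lambda\ge0$ and $w\in\mathbb R_{\ge0}^m$ be such that $W$ exists. With the convention $0^0=1$,*
$$\det(W^{-1})\,Wq_i=\sum_{\substack{S\ni i\\ S\text{ independent}}}\lambda^{d-|S|}\Big(\prod_{l\in S\setminus\{i\}}w_l\Big)\det(Q_SQ_S^\top)\,v_{S,i}.\tag{2}$$
*Hence $Wq_i/(q_i^\top Wq_i)$ is a convex combination of the $v_{S,i}$. If $\lambda>0$ and $w=s\mathbf 1_S$ for an independent $S\ni i$, it tends to $v_{S,i}$ as $s\to\infty$.*

**Proof.** Fix $x\in\mathbb R^d$. The coefficient of $z$ in $\det(W^{-1}+zq_ix^\top)$ is $\det(W^{-1})\,x^\top Wq_i$.

This matrix also equals $\lambda I+U^\top V$, where $U$ has rows $q_1,\dots,q_m,q_i$ and $V$ has rows $w_1q_1,\dots,w_mq_m,zx$. By Cauchy–Binet its determinant is $\sum_{|J|\le d}\lambda^{d-|J|}\det(V_JU_J^\top)$.

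A set $J$ contributes to the coefficient of $z$ only if it consists of the last row and a set $T\not\ni i$ with $S=T\cup\{i\}$ independent. Let $\Pi$ project onto the orthogonal complement of the factors in $T$. Taking a Schur complement,
$$\det(V_JU_J^\top)=z\Big(\prod_{l\in T}w_l\Big)\det(Q_TQ_T^\top)\,x^\top\Pi q_i.$$
Now $v_{S,i}=\Pi q_i/\|\Pi q_i\|^2$ and $\det(Q_SQ_S^\top)=\det(Q_TQ_T^\top)\|\Pi q_i\|^2$, which gives (2). The remaining claims follow because $q_i^\top v_{S,i}=1$, and because for $w=s\mathbf 1_S$ the term $S$ is the only one of top degree in $s$. $\square$

**Proof of Result 1.** Necessity follows from histories of length one and from the limit in Lemma A.1. For sufficiency, fix $i\in\Omega$ and $j\ne i$. Every nonzero term of (2) has $S\subseteq\Omega$, so $q_j^\top v_{S,i}\le1$. The term $S=\{i\}$ has positive weight, and for it the inequality is strict by aligned-reachability. $\square$

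**Lemma A.2.** *In an $h$-responsive catalog, every mixed circuit of size at most $h+1$ has coefficients of equal magnitude.*

**Proof.** Suppose that $c_i>0>c_j$, and let $S$ be the circuit with $j$ removed. Then $c_i/|c_j|=q_j^\top v_{S,i}\le1$. Exchanging the roles of $i$ and $j$ gives $|c_j|/c_i\le1$. This applies to every pair of opposite signs. $\square$

**Proof of Result 2.** Invertible maps preserve circuits and their coefficients, so Lemma A.2 gives necessity.

Conversely, assume the circuit condition and whiten, so that $\sum q_lq_l^\top=I$. Then $W^{-1}=\sum(w_l+\lambda)q_lq_l^\top$. Apply Lemma A.1 with these weights and no ridge term. It writes $Wq_i/(q_i^\top Wq_i)$ as an average of $v_{S,i}$ over the bases $S\ni i$, each with positive weight.

Fix $j\ne i$. If $q_j^\top v_{S,i}>0$, then $j\notin S$, and the expansion of $q_j$ in the basis $S$ gives a mixed circuit. So $q_j^\top v_{S,i}=1$. Hence all these coefficients are at most $1$.

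It remains to find one that is smaller. If $q_i$ and $q_j$ are independent, a basis containing both gives $0$. Otherwise $q_j=\beta q_i$ with $\beta\neq1$, and every basis gives $\beta<1$. $\square$

### A.2 Top-N Recommendation

Let $X$ be a finite spanning set of nonzero vectors in $\mathbb R^d$. Call a nonzero linear functional $f$ *spanned* if its kernel is spanned by points of $X$. Call $x\in X$ *exceptional* for $f$ if some $x'\in X$ has $0<f(x')<f(x)$ or $f(x)<f(x')<0$.

**Theorem A.3.** *If every spanned functional has at most $E$ exceptional points, then $|X|\le d(d+1)+5Ed$.*

As in proofs of other column bounds [10, 11], we contract one vector and count the points that merge. We bound their number by averaging over random signs.

**Proof.** We use induction on $d$, the case $d=0$ being trivial. Fix $e\in X$, and let $\bar X$ be the set of nonzero images of $X$ in $\mathbb R^d/\mathbb Re$. Spanned functionals of $\bar X$ lift to spanned functionals of $X$, and distinct exceptional points lift to distinct exceptional points. So $\bar X$ satisfies the hypothesis, and it suffices to show that $|X|-|\bar X|\le2d+5E$.

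Call two consecutive points of $X$ on a line parallel to $e$, other than $\mathbb Re$ itself, a *gap*. Then
$$|X|-|\bar X|=|X\cap\mathbb Re|+\#\{\text{gaps}\}.$$
Each gap can be written uniquely as $\{\tfrac s2(y-e),\ \tfrac s2(y+e)\}$ with $s>0$. We call $y\notin\mathbb Re$ its *label*.

*A family of functionals.* Choose labels $y_1,\dots,y_r$ that form a basis for the span of all labels modulo $e$, with the smallest absolute determinant among such bases. Any label can be written as $y=\gamma e+\sum_b\beta_by_b$ with $\beta\ne0$. Replacing $y_b$ by $y$ multiplies the determinant by $\beta_b$. Hence each nonzero $\beta_b$ has $|\beta_b|\ge1$.

Extend $e,y_1,\dots,y_r$ to a basis of $\mathbb R^d$ using points of $X$. For $\xi\in\{\pm1\}^r$, define $f_\xi$ by $f_\xi(e)=1$, $f_\xi(y_b)=\xi_b$, and $f_\xi=0$ on the added points. Its kernel contains the added points and one endpoint of each of the $r$ chosen gaps. These are $d-1$ independent points, so $f_\xi$ is spanned.

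*Gaps whose label is not one of the $\pm y_b$.* If $|f_\xi(y)|>1$, the values at the two endpoints have the same sign, so the endpoint with the larger absolute value is exceptional. Different gaps give different exceptional points, since $f_\xi$ is strictly increasing along each line parallel to $e$.

For uniformly random $\xi$, we claim that $|f_\xi(y)|>1$ with probability at least $1/4$.

- If two of the $\beta_b$ are nonzero, fix all other signs. Two of the four remaining values of $f_\xi(y)$ differ by at least $4$, so one lies outside $[-1,1]$.
- If only $\beta_b$ is nonzero, one choice of $\xi_b$ gives $|f_\xi(y)|=|\gamma|+|\beta_b|$. This exceeds $1$ because $y\ne\pm y_b$.

Taking expectations, there are at most $4E$ such gaps.

*The remaining gaps and the points on $\mathbb Re$.* A gap with label $\pm y_b$ has the endpoint $\pm\frac s2(y_b+e)$ and is determined by it. So these gaps, together with the points on $\mathbb Re$, correspond to distinct points of $X$ on the open rays through $\pm e$ and $\pm(y_b+e)$. There are at most $2d$ such rays. For $\xi=(1,\dots,1)$, the functional $f_\xi$ is nonzero on each of them, so each ray contains at most one point that is not exceptional. These gaps and points therefore number at most $2d+E$. $\square$

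**Proof of Result 3.** Let $f$ be a spanned functional of the catalog. If it takes a positive value, let item $i$ attain the smallest one. Let $S$ consist of $i$ and items forming a basis of $\ker f$. Then $q_j^\top v_{S,i}=f(q_j)/f(q_i)$.

By Lemma A.1, under the history $s\mathbf 1_S$ with $s$ large, every exceptional item with positive value gains more than $i$. So there are at most $N-1$ of them. The same holds for $-f$, and Theorem A.3 applies with $E=2(N-1)$.

Example 3.1 has $d(d+1)$ items. For $2Nd$ items, take the factors $\pm se_b$ with $1\le s\le N$ and $1\le b\le d$. Here $W$ is diagonal, so only longer factors on the same ray gain as much as the rated item. There are at most $N-1$ of these. $\square$

### A.3 Short Histories

A subspace of $\mathbb R^t$ is *regular* if each of its nonzero vectors of minimal support is a multiple of a $\{0,\pm1\}$ vector. We use three published facts.

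- A subspace is regular if and only if it is the kernel of a totally unimodular matrix. Every matrix in basis form $[I\mid D]$ with that kernel is then totally unimodular. Coordinate projections of regular subspaces are regular. See [7] and [8, Theorem 3.4 and Lemma 3.16].
- Two totally unimodular matrices with the same support differ by negating rows and columns [14].
- A regular matroid is graphic, cographic, the ten-element matroid $R_{10}$, or a 1-, 2- or 3-sum of two regular matroids, each with fewer elements [13]. In such a sum the two ground sets share at most three elements. The sum is determined by its parts, and its ground set is the symmetric difference of theirs.

**Lemma A.4.** *There is an absolute integer $C_0$ such that $\mathbb R^t$ has at most $(2t)^{C_0t}$ regular subspaces.*

**Proof.** The matroid of a subspace determines the support of its basis form. By the first two facts, each matroid therefore arises from at most $2^t$ regular subspaces.

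Decompose a regular matroid until every piece is graphic, cographic, or of size at most ten. By induction, a matroid of size $n$ yields at most $\max\{1,n-6\}$ pieces. Indeed, a split has $n\ge11$, $n_1,n_2<n$ and $n_1+n_2\le n+6$, so
$$\max\{1,n_1-6\}+\max\{1,n_2-6\}\le n-6.$$
Starting from $t$ elements, there are thus fewer than $t$ splits. The pieces have total size at most $7t$ and use at most $4t$ element names. The decomposition tree takes $O(t)$ bits to describe. Each piece takes $O(\log 2t)$ bits per element, by listing its element names and either a graph or one of finitely many small matroids. $\square$

We also need a bound on spherical caps. If $u$ is uniform on the unit sphere of $\mathbb R^d$, $x$ is a unit vector, and $1\le L\le d$, then
$$\Pr\big[u^\top x\ge\sqrt{L/(3d)}\,\big]\ge e^{-4L}.\tag{3}$$
To see this, write $u=g/\|g\|$ with $g$ standard Gaussian. The event holds if $g^\top x\ge\sqrt L$ and the orthogonal part of $g$ has squared norm at most $2d$. These two events are independent. Their probabilities are at least $(2\pi)^{-1/2}e^{-(\sqrt L+1)^2/2}$ and $1/2$, and the product is at least $e^{-4L}$.

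**Theorem A.5.** *If $2\le h\le d$, every $h$-responsive catalog in $\mathbb R^d$ satisfies $\log m\le C\,(d/h)\log h$ for an absolute constant $C$.*

**Proof.** We find a large subcatalog whose short integer combinations are well separated, and then show that there are many distinct such combinations.

*Step 1: a subcatalog with comparable norms.* Let $\eta=(3h)^{-1/2}$. By (3) with $L=d/h$, there is a unit vector $u$ such that at least $me^{-4d/h}$ factors satisfy $u^\top q\ge\eta\|q\|$. Sort these into shells $2^k\le\|q\|<2^{k+1}$.

Choose one factor from each nonempty shell with $k$ of a given parity. Let $\hat x_1,\dots,\hat x_\ell$ be their directions, in order of norm. Aligned-reachability bounds the cosine between two factors by the ratio of the smaller norm to the larger, so $\hat x_a^\top\hat x_b\le2^{-|a-b|}$. Hence
$$(\ell\eta)^2\le\Big\|\sum_a\hat x_a\Big\|^2\le3\ell,$$
which gives $\ell\le9h$. There are thus at most $18h$ nonempty shells. After rescaling, we obtain a subcatalog $X$ of size
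$$n\ge\frac{me^{-4d/h}}{18h},\qquad\text{with }\ \|q\|\le2\ \text{ and }\ u^\top q\ge\eta\ \text{ for all }q\in X.\tag{4}$$
Every circuit of $X$ is mixed, because $u^\top q>0$. By Lemma A.2, those of size at most $h+1$ have coefficients $\pm1$.

*Step 2: separation.* Let $S\subseteq X$ be independent with $|S|\le h$. Let $q\in X$, and put $\beta_l=q^\top v_{S,l}\le1$. The projection $\sum_l\beta_lq_l$ has norm at most $2$. So for each $i\in S$,
$$\beta_i\,u^\top q_i\ \ge\ -2-\sum_{l\ne i}\beta_l\,u^\top q_l\ \ge\ -2h.$$
It follows that $|\beta_i|\le2h/\eta\le3h^2$. Let $\|\cdot\|_X$ be the norm on the span of $X$ whose unit ball is $\mathrm{conv}(X\cup-X)$. We have shown that $|z^\top v_{S,i}|\le3h^2\|z\|_X$ for all $z$ in this span.

Now let $z\ne0$ be an integer combination of at most $h$ members of $X$, and let $S$ be a maximal independent subset of those members. The others are $\{0,\pm1\}$ combinations of $S$, so $z$ has integer coordinates in $S$. One of these is nonzero, and therefore
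$$\|z\|_X\ge\frac1{3h^2}.\tag{5}$$

*Step 3: weighted sums.* Let $t=\lfloor h/2\rfloor$ and $R=(2t)^{2C_0}+1$. A subspace of dimension at most $t/2$ contains at most $R^{t/2}$ points of $\{1,\dots,R\}^t$. Since $(2t)^{C_0t}R^{t/2}<R^t$, Lemma A.4 gives a point $c$ of this grid that lies in no regular subspace of dimension at most $t/2$. Define
$$\Phi:X^t\to\mathbb R^d,\qquad\Phi(x_1,\dots,x_t)=\sum_lc_lx_l.$$
Every value has $\|\Phi(x)\|_X\le tR$. By (5), distinct values are at distance at least $1/(3h^2)$. Comparing volumes, $\Phi$ takes at most $(1+6h^2tR)^d$ values.

*Step 4: collisions.* Fix $x'\in X^t$ and suppose that $\Phi(x)=\Phi(x')$. The linear dependencies of the list $(x,x')$ form a regular subspace of $\mathbb R^{2t}$, because each minimal dependency comes from a repeated item or from a circuit of size at most $h$. The projection of this subspace onto the first $t$ coordinates is
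$$V=\Big\{a\in\mathbb R^t:\ \sum_la_lx_l\in\mathrm{span}(x')\Big\}.$$
It is regular and contains $c$, so $\dim V>t/2$. Thus the $x_l$ have rank less than $t/2$ modulo $\mathrm{span}(x')$. There is therefore a set $J$ of fewer than $t/2$ positions such that every $x_l$ lies in $F=\mathrm{span}(x',x_J)$.

Since $\dim F\le h$, the items in $F$ form a responsive catalog by Result 1. By Result 3 there are at most $h(h+1)\le2h^2$ of them. Choosing $J$, then $x_J$, and then the remaining entries, we find at most $2^tn^{t/2}(2h^2)^t$ possibilities for $x$.

*Step 5: counting.* Steps 3 and 4 give
$$n^t\le(1+6h^2tR)^d\,(4h^2)^t\,n^{t/2}.$$
Since $t\ge h/3$, $R=h^{O(1)}$ and $d\ge h$, we get $\log n=O((d/h)\log h)$. The theorem now follows from (4). $\square$

**Proposition A.6.** *There are absolute constants $c_1,C_1>0$ such that, if $1\le h<m$ and $d\ge C_1h\log m$, then $m$ independent uniform unit factors are $h$-responsive with probability at least $1-2e^{-c_1d}$.*

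**Proof.** Draw $m$ vectors from $\mathcal N(0,I/d)$. By the restricted isometry theorem [15], with the stated probability every $h+1$ of them have a Gram matrix with spectrum in $[0.9,1.1]$. After normalizing the vectors, these spectra lie in $[3/4,5/4]$.

Let $|S|\le h$, $i\in S$ and $j\notin S$, and let $\Pi$ project away from the factors in $S\setminus\{i\}$. The Gram matrix of $\Pi q_i$ and $\Pi q_j$ is a Schur complement of one of these matrices, so its spectrum lies in the same interval. Its diagonal entries are at least $3/4$, and its off-diagonal entry is at most $1/4$. Thus $q_j^\top v_{S,i}\le1/3$. The case $S=\{i\}$ gives aligned-reachability, and Result 1 applies. $\square$

**Proof of Result 4.** The upper bounds come from subcatalogs of Example 3.1 and from Proposition A.6. For the lower bound, if $d\le h$ then the catalog is responsive, so $m\le2d^2$. Otherwise Theorem A.5 applies. $\square$

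### A.4 Accuracy and Random Catalogs

**Proof of Result 5.** By Result 3, the factors divide the cube into $M\le2d^2$ classes, and each user's prediction is constant on each class. Let $\bar x$ be the mean of the class containing $x$. The mean squared error is at least
$$\mathbb E\big(\theta^\top(x-\bar x)\big)^2=\mathbb E\|x-\bar x\|^2.$$
Cubes of side $(2M)^{-1/k}$ centered at the class means cover at most half of the volume. So this expectation is at least $\frac18(2M)^{-2/k}$.

Conversely, let $n=\lfloor(d/2)^{1/k}\rfloor$. Round $x$ down to $a/n+b/n^2$ with $a,b\in\{0,\dots,n-1\}^k$, and give it the factor $(e_a,-e_b)\in\mathbb R^{2n^k}$. These factors form a subcatalog of a graph catalog. They are responsive after whitening in their span, which does not change the representable predictions. A suitable user factor predicts $\theta^\top(a/n+b/n^2)$, with mean squared error at most $kn^{-4}$. $\square$

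**Proof of Result 6.** The first statement follows from Proposition A.6. For the second, we choose a history that shrinks $x=2q_1-q_2$ without shrinking $q_1$ much.

With probability $1-o(1)$ we have $|q_1^\top q_2|\le1/2$. Condition on such $q_1,q_2$. Let $u=x/\|x\|$, and let $y$ be the component of $q_1$ orthogonal to $u$. Since $\|x\|\le3$,
$$\|y\|^2=\frac{1-(q_1^\top q_2)^2}{\|x\|^2}\ge\frac1{12}.$$

Put $L=\frac18\log m$, $\tau=\sqrt{L/(3d)}$ and $n=\lceil K_0(1+\lambda)d/L\rceil$, with $K_0\ge1$ to be chosen. Extend $q_3,q_4,\dots$ to an infinite independent sequence, and let $T$ index its first $n$ members with $u^\top q_l\ge\tau$. By (3), the expected waiting time is at most $n\sqrt m=o(m)$. So $T$ lies in the catalog with probability $1-o(1)$.

For $l\in T$, write $q_l=\tau_lu+z_l$ with $z_l\perp u$. These vectors are independent. Given $\tau_l\ge\tau$, the vector $z_l$ is rotation invariant in $u^\perp$ and has norm at most $1$. Let $G=\lambda(\lambda I+Q_T^\top Q_T)^{-1}$. The value of the ridge problem is
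$$\|v\|_G^2:=v^\top Gv=\min_c\ \|v-Q_T^\top c\|^2+\lambda\|c\|^2.\tag{6}$$
Taking $v=u$ and $c_l=1/(n\tau_l)$ gives $\mathbb E\|u\|_G^2\le(1+\lambda)/(n\tau^2)\le3/K_0$. By Markov's inequality, $\|x\|_G\le1/8$ with probability at least $1-1728/K_0$.

Next let $Z$ have rows $z_l$, and put $H=Z^\top Z(\lambda I+Z^\top Z)^{-1}$. Projecting the residual in (6) onto $u^\perp$ gives
$$\|q_1\|_G^2\ge\|y\|^2-y^\top Hy.$$
The $n$ eigenvalues of $ZZ^\top$ have mean at most $1$, so concavity gives $\operatorname{tr}H\le n/(1+\lambda)$. By rotation invariance,
$$\mathbb E\,y^\top Hy\le\frac{n}{(1+\lambda)(d-1)}=o(1).$$
Hence $\|q_1\|_G\ge1/4$ with probability $1-o(1)$.

When all these events hold, Cauchy–Schwarz gives
$$q_2^\top Gq_1=2\|q_1\|_G^2-x^\top Gq_1\ \ge\ \tfrac32\,q_1^\top Gq_1.$$
For the history $T\cup\{1\}$, the Sherman–Morrison formula shows that $Wq_1$ is a positive multiple of $Gq_1$. This history has length at most $24K_0(1+\lambda)d/\log m$. Taking $K_0=\max\{1,\,3456/\varepsilon\}$ completes the proof. $\square$
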